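# THE LOSSES FOR WHICH KERNEL REGULARIZED REGRESSION IS ROBUST IN MAXIMUM MEAN DISCREPANCY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smooth convex losses for which the solution of kernel regularized regression (KRR) is controlled by a maximum mean discrepancy (MMD) between data distributions. The kernel of the MMD may be chosen freely. A Hölder estimate holds for all hypothesis spaces with logarithmic complexity exponent $s$ if and only if the loss belongs to the Gevrey class of order $1+2/s$. Without a capacity assumption the condition is real analyticity, and only least squares always admits constants polynomial in the inverse regularization parameter. The proofs give matching direct and converse estimates in terms of best polynomial approximation. For the Huber loss the optimal worst-case modulus of continuity is $(\log\frac1\delta)^{-1-2/s}$, and with the Gaussian kernel in dimension $q\ge3$ it is $\delta^{2/q}$. The same Gevrey threshold decides whether KRR can be learned at a polynomial rate from a linear sketch.

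*2020 Mathematics Subject Classification.* Primary: 68Q32, 46E22; Secondary: 41A25, 62G35.

*Key words and phrases.* Kernel regularized regression, robustness, maximum mean discrepancy, Gevrey class, covering number, learning rate.

## 1. Introduction.

Kernel mean embeddings are a standard way to compare and compress distributions. Their use in compressive learning and robust optimization ([7, 10, 19]) rests on the expectation that close embeddings lead to close predictors. This paper determines when that expectation is justified for KRR.

Let $X\subset\mathbb R^q$ be compact, $Y=[-M,M]$ and $Z=X\times Y$. Let $K$ be a Mercer kernel on $X$ with $K(x,x)\le1$, let $H_K$ be its reproducing kernel Hilbert space (RKHS), and put $K_x=K(x,\cdot)$. Throughout, the loss $V$ is even and convex, $V(0)=0$, and
$$\psi:=V'\ \text{ is }c_V\text{-Lipschitz},\qquad \psi(M)>0. \tag{1.1}$$
The first condition means that the conjugate loss $V^*$ is strongly convex. The second excludes the case in which every solution is zero. For a Borel probability measure $\rho$ on $Z$ and $\lambda>0$, define
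$$f_{\rho,\lambda}=\arg\min_{f\in H_K}\Big\{\int_Z V(y-f(x))\,d\rho+\lambda\|f\|_K^2\Big\}. \tag{1.2}$$
Taking $\rho$ to be the empirical measure of a sample gives the usual estimator $f_{z,\lambda}$.

By robustness we mean a quantitative bound on $f_{\rho,\lambda}-f_{\gamma,\lambda}$ in terms of a distance between $\rho$ and $\gamma$. Bounds in total variation are given in [5, 20], and weak continuity is studied in [11]. Sheng, Liu and Wang [17] treated losses with a strongly convex conjugate. They obtained a bound in the Hutchinson (Wasserstein) metric and raised the problem of bounding the difference by an MMD. Such a bound is attractive because an MMD is a Hilbert distance that can be estimated from $m$ observations at the rate $m^{-1/2}$ in every dimension.

The MMD estimate (3.4) of [17] involves only the marginals on $X$, and it cannot hold in that form. The point masses at $(x,M)$ and $(x,-M)$ have the same marginal, but their solutions are opposite and nonzero when $K(x,x)>0$. One must use a kernel on $Z$. For least squares a product kernel works (compare [19]). For other losses one may assume that the loss functions lie in an RKHS, or compare Wasserstein distances with an MMD on restricted sets of distributions ([22]). These approaches leave three questions unanswered.

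(i) For which losses does some MMD control the solution, uniformly over all distributions?

(ii) How does the answer depend on the capacity of $H_K$?

(iii) When a Hölder estimate fails, what is the best modulus of continuity?

Our contributions are threefold. First, under the capacity condition of [17] with exponent $s$, we show that the best worst-case modulus at distance $\delta$ is governed by the error of approximating $V'$ by polynomials of degree
$$N\asymp\big(\log\tfrac1\delta\big)^{1+2/s}.$$
Second, we deduce necessary and sufficient conditions on the loss. The four losses of [17] then fall into two groups: three admit a Lipschitz MMD estimate for every Mercer kernel, while the fourth, like the Huber loss, admits only a logarithmic one in the worst case. Third, we obtain optimal worst-case rates for recovering (1.2) from finitely many linear statistics.

Section 2 collects the definitions. Section 3 states the robustness results and Section 4 the learning rates. Section 5 discusses their scope and the related literature. The lemmas are in Subsection 6.1, the remaining proofs in Subsection 6.2, and classical auxiliary facts in Section 7.

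The letters $c,C$ denote positive constants that may depend on $V,M,\lambda,K,s$ and on fixed intervals, unless stated otherwise. They never depend on degrees, sample sizes, distributions or $\delta$. We write $a\asymp b$ for $cb\le a\le Cb$.

## 2. Notations and concepts.

A *feature map* is a Borel map $\varphi$ from $Z$ into the unit ball of a separable real Hilbert space. The MMD of the kernel $\langle\varphi(z),\varphi(z')\rangle$ is
$$d_\varphi(\rho,\gamma)=\Big\|\int_Z\varphi\,d(\rho-\gamma)\Big\|.$$
Put
$$\omega_\varphi(\delta)=\sup\{\|f_{\rho,\lambda}-f_{\gamma,\lambda}\|_K:\ d_\varphi(\rho,\gamma)\le\delta\},\qquad \omega_*(\delta)=\inf_\varphi\omega_\varphi(\delta).$$
Scheme (1.2) is *Hölder robust* if $\omega_\varphi(\delta)=O(\delta^\theta)$ as $\delta\to0$ for some $\varphi$ and some $\theta\in(0,1]$. It is *Lipschitz robust* if one can take $\theta=1$.

As in [17], $K$ has *logarithmic complexity exponent* $s>0$, or briefly *exponent $s$*, if the covering numbers in $C(X)$ of the unit ball $\mathcal B_1$ of $H_K$ satisfy
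$$\log\mathcal N(\mathcal B_1,\eta)\le c_s\eta^{-s},\qquad\eta>0. \tag{2.1}$$

For $\kappa\ge1$, the *Gevrey class* $\mathcal G^\kappa$ consists of the $F\in C^\infty(\mathbb R)$ such that, on each compact interval,
$$|F^{(i)}|\le C_h\,h^i(i!)^\kappa\quad(i\ge0) \tag{2.2}$$
for some $h>0$. Thus $\mathcal G^1$ is the class of real analytic functions. For $\kappa>1$, the smaller class $\mathcal G_0^\kappa$ is defined by requiring (2.2) for every $h>0$. The loss $V$ belongs to one of these classes exactly when $\psi$ does.

Let $E_N(F;I)$ be the error of best uniform approximation of $F$ on $I$ by polynomials of degree at most $N$. We abbreviate $E_N(b)=E_N(\psi;[-b,b])$.

The function
$$g_V(r)=\max_{0\le t\le1}t\,\psi(M-tr),\qquad r\ge0,$$
is positive, continuous and nonincreasing. Let $R$ be the unique solution of $2\lambda R=g_V(R)$, and put
$$T=M+R,\qquad B=\psi(T),\qquad A=B/(2\lambda). \tag{2.3}$$
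Note that $2\lambda R\le B$. We shall see that all residuals $y-f_{\rho,\lambda}(x)$ lie in $[-T,T]$. For $r\ge M$ we have $g_V(r)=m_0/r$, where $m_0=\max_{0\le u\le M}u\psi(M-u)>0$. Hence
$$R=\sqrt{m_0/(2\lambda)}\quad\text{for small }\lambda, \tag{2.4}$$
and $T\to\infty$ as $\lambda\to0$.

The losses of [17] are $t^2$ and the losses $V_1,V_2,V_3$ with
$$V_1'(t)=\operatorname{arsinh}\frac t2,\qquad V_2'(t)=\operatorname{sgn}(t)\ln(1+|t|),\qquad V_3'(t)=\frac t{\sqrt{1+t^2}}.$$
We say that $\psi$ has a *corner of order* $j\ge1$ if $\psi\in C^{j-1}$, the line is a finite union of closed intervals on each of which $\psi$ is $C^\infty$, and $\psi^{(j)}$ jumps at some point of $(-M,M)$. The Huber loss, with $\psi(t)=\max\{-a,\min\{t,a\}\}$ and $0<a<M$, has $j=1$. The loss $V_2$ has $j=2$.

Finally we define the extremal kernels. Let $1=\sigma_1\ge\sigma_2\ge\cdots>0$ with $\sigma_i\to0$. The ellipsoid
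$$\mathcal E_\sigma=\{(\sigma_iu_i)_{i\ge1}:\ \|u\|_{\ell^2}\le1\}$$
is compact and convex, so the Hahn–Mazurkiewicz theorem gives a continuous surjection $\pi:[0,1]\to\mathcal E_\sigma$. Then
$$K_\sigma(x,x')=\langle\pi(x),\pi(x')\rangle_{\ell^2}$$
is a Mercer kernel on $[0,1]$. For $D\ge1$ and $\sigma_i=\min\{1,(D/i)^{1/s}\}$ we denote it by $K_{s,D}$. This kernel has exponent $s$ (Proposition 7.2).

## 3. The robustness.

In this section and the next, $s>0$ and
$$\kappa=1+\frac2s.$$
We begin with a direct estimate and its converse.

**Theorem 3.1.** *Let $\lambda>0$ and $0<T'<T<T''$.*

*(i) If $K$ has exponent $s$, there is a continuous feature map $\varphi$ such that, for all $N\ge1$ and $\delta>0$,*
$$\omega_\varphi(\delta)\le\lambda^{-1}E_N(T'')+\delta\exp(CN^{1/\kappa}). \tag{3.1}$$

*(ii) If $K=K_{s,D}$, then for all sufficiently large $N$,*
$$E_N(T')\le C\big(\omega_*(\delta_N)+\delta_N\big),\qquad \delta_N=\exp\big(-cD^{2/(s+2)}N^{1/\kappa}\big), \tag{3.2}$$
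*where $c$ and $C$ do not depend on $D$.*

Our main result is the following classification.

**Theorem 3.2.**

*(i) Scheme (1.2) is Hölder robust for every kernel of exponent $s$ and every $\lambda>0$ if and only if $V\in\mathcal G^{1+2/s}$.*

*(ii) It is Lipschitz robust for every kernel of exponent $s$ and every $\lambda>0$ if and only if $V\in\mathcal G_0^{1+2/s}$.*

*(iii) If $V$ is real analytic, the scheme is Lipschitz robust for every Mercer kernel and every $\lambda>0$. Otherwise there is a Mercer kernel on $[0,1]$ for which Hölder robustness fails for all small $\lambda$.*

*(iv) Let $K=K_{s,1}$. An estimate*
$$\omega_*(\delta)\le C\lambda^{-\nu}\delta^\theta\qquad(0<\lambda,\delta\le1),$$
*with $C,\nu,\theta>0$ independent of $\lambda$, holds if and only if $V$ is a multiple of $t^2$.*

For concrete losses we obtain the following orders.

**Corollary 3.1.** *The losses $t^2$, $V_1$ and $V_3$ are Lipschitz robust for every Mercer kernel. If $\psi$ has a corner of order $j$, then every kernel of exponent $s$ admits a continuous $\varphi$ with*
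$$\omega_\varphi(\delta)\le C\big(\log\tfrac1\delta\big)^{-j(1+2/s)}$$
*for small $\delta$, and for $K_{s,1}$,*
$$\omega_*(\delta)\asymp\big(\log\tfrac1\delta\big)^{-j(1+2/s)}. \tag{3.3}$$
*This applies to the Huber loss with $j=1$ and to $V_2$ with $j=2$.*

A particular kernel can behave better than the worst one allowed by (2.1). For the Gaussian kernel the exact order depends on the dimension.

**Theorem 3.3.** *Let $K(x,x')=\exp(-\beta\|x-x'\|^2)$ on $X=[0,1]^q$, where $\beta>0$, and let $\psi$ have a corner of order $j$. If $q<2j$, the scheme is Lipschitz robust. If $q>2j$, then*
$$\omega_*(\delta)\asymp\delta^{2j/q}\qquad(\delta\to0). \tag{3.4}$$

## 4. Learning rates.

In compressive learning ([10, 13]) a sample is replaced by a *sketch* $\frac1m\sum_{i=1}^m\Phi(z_i)\in\mathbb R^p$, from which a decoder $\mathcal D$ produces a predictor. Sketches can be computed in one pass and merged by averaging. The best accuracy available from $p$ statistics is
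$$e_p=\inf_{\Phi,\mathcal D}\ \sup_\rho\Big\|\mathcal D\Big(\int_Z\Phi\,d\rho\Big)-f_{\rho,\lambda}\Big\|_K,$$
where $\Phi:Z\to\mathbb R^p$ is bounded and Borel and $\mathcal D:\mathbb R^p\to H_K$ is arbitrary.

**Theorem 4.1.** *Let $\lambda>0$, $0<T'<T<T''$ and $p\ge2$.*

*(i) If $K$ has exponent $s$ and $1\le N\le c(\log p)^\kappa$, then*
$$e_p\le C\big(E_N(T'')+\exp(-N^{1/\kappa})\big). \tag{4.1}$$
*When the corresponding decoder is applied to the sketch of $m$ independent observations from $\rho$, its root mean square distance from $f_{\rho,\lambda}$ is at most the right side of (4.1) plus $A/\sqrt m$.*

*(ii) If $K=K_{s,1}$ and $N\ge C(\log p)^\kappa$, then*
$$E_N(T')\le C(e_p+1/p). \tag{4.2}$$

**Corollary 4.1.** *The numbers $e_p$ decay polynomially for every kernel of exponent $s$ and every $\lambda>0$ if and only if $V\in\mathcal G^{1+2/s}$. If $\psi$ has a corner of order $j$, then $e_p=O((\log p)^{-j(1+2/s)})$ for every such kernel, and this order is attained for $K_{s,1}$.*

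Thus, in the worst case, Huber regression needs $\exp(\Theta(\varepsilon^{-s/(s+2)}))$ statistics to reach accuracy $\varepsilon$. For the pseudo-Huber loss $V_3$, polynomially many suffice.

## 5. Further discussions.

- **On the role of convexity.** Condition (1.1) suffices for Lipschitz estimates in total variation and in the Hutchinson metric. For MMD estimates, even strong convexity of both $V$ and $V^*$ does not suffice: Corollary 3.1 applies to the sum of $t^2$ and the Huber loss.

- **On the error metric.** The lower bounds of Section 3 are proved through the uniform norm, so those results also hold with $\|\cdot\|_\infty$ in place of $\|\cdot\|_K$. The upper bounds also control the quantity $\int|V'(y-f_{\rho,\lambda})-V'(y-f_{\gamma,\lambda})|^2d\rho$ of [17], which is at most $c_V^2\|f_{\rho,\lambda}-f_{\gamma,\lambda}\|_K^2$.

- **On the scope.** Except in Theorem 3.2(iv), $\lambda$ is fixed. Our feature maps depend on $K$, $V$ and $\lambda$, and we make no claim about their computational cost. The lower bounds do not restrict learning from an uncompressed sample, where the error is at most $A/\sqrt m$ for every loss satisfying (1.1). Theorem 3.3 does not cover the critical dimension $q=2j$.

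- **Comparison with the related literature.** Polynomial approximation of the loss was used to summarize data in [13, 23]. The closest lower bound we know is that of Dagan and Feldman [6] for non-interactive private learning. It concerns Euclidean balls of growing dimension and a loss chosen according to the target accuracy, and it stops growing when the condition number is fixed. Here the loss, the kernel and $\lambda$ are all fixed, and the bounds match under a capacity condition. Theorem 3.2(iii) is analogous to the theorems of Schoenberg [16] and of Helson, Kahane, Katznelson and Rudin [12], in which a composition property forces analyticity.

- **On the methods.** Representability, defined below, is a version of the factorization norm $\gamma_2$; see [9] for its role in answering linear queries and [15] for its relation to approximate rank through random projection. Hiding a measure with vanishing moments along a random direction is an idea found in [6, 18]. Localizing both variables of a bilinear form, as in Lemma 6.3, is the principle of butterfly algorithms [4]. The Plancherel argument for Theorem 3.3 is the one behind the smoothing property of the Radon transform. The term $2/s$ arises because a solution of (1.2) is a bounded mixture of the sections $K_x$, so the capacity condition localizes the solution as well as the input.

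## 6. Proofs.

### 6.1. Lemmas.

Let $\mathcal C$ be the closed absolutely convex hull of $\{K_x:x\in X\}$. It is a compact subset of $\mathcal B_1$. Let $L(\eta)$ be the least number of open $\eta$-balls of $H_K$, centered in $\mathcal C$, that cover $\mathcal C$. Put
$$S=\{f\in A\mathcal C:\ \|f\|_K\le R\}.$$

**Lemma 6.1.** *The function $f=f_{\rho,\lambda}$ is the unique solution of*
$$2\lambda f=\int_Z\psi(y-f(x))K_x\,d\rho, \tag{6.1}$$
*and it belongs to $S$. With $\Delta=\int_Z\psi(y-f(x))K_x\,d(\rho-\gamma)$,*
$$\frac{\|\Delta\|_\infty}{2\lambda+c_V}\le\|f_{\rho,\lambda}-f_{\gamma,\lambda}\|_\infty\le\|f_{\rho,\lambda}-f_{\gamma,\lambda}\|_K\le\frac{\|\Delta\|_K}{2\lambda}. \tag{6.2}$$

*Proof.* Equation (6.1) is the optimality condition for the differentiable, strongly convex functional (1.2). Put $r=\|f\|_K$. Since $|f(x)|\le r$ and $\psi$ is odd and nondecreasing,
$$2\lambda r^2=\int\psi(y-f(x))f(x)\,d\rho\le r\,g_V(r).$$
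Hence $r\le R$. It follows that $|\psi(y-f(x))|\le B$, and (6.1) gives $f\in A\mathcal C$.

Put $g=f_{\gamma,\lambda}$. Using (6.1) for both measures,
$$\Delta=2\lambda(f-g)-\int[\psi(y-f(x))-\psi(y-g(x))]K_x\,d\gamma.$$
Since $|K|\le1$, this gives the first inequality in (6.2), and the second is the reproducing property. Monotonicity of $\psi$ gives $\langle\Delta,f-g\rangle_K\ge2\lambda\|f-g\|_K^2$, which proves the third (compare [20, Theorem 5.9]). $\square$

A class $\mathcal F$ of functions on $W\subset Z$ is *$\Lambda$-representable* if there is a continuous map $\varphi$ from $W$ into the unit ball of a separable Hilbert space such that every $g\in\mathcal F$ has the form $\langle v_g,\varphi(\cdot)\rangle$ with $\|v_g\|\le\Lambda$. For a function $H$ on $[-T,T]$, put
$$\mathcal F_H=\{(x,y)\mapsto H(y-f(x))h(x):\ f\in S,\ h\in\mathcal B_1\}.$$

**Lemma 6.2.** *Suppose that each $\mathcal F_k$ is $\Lambda_k$-representable.*

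*(i) The products $g_1g_2$, with $g_k\in\mathcal F_k$, form a $\Lambda_1\Lambda_2$-representable class.*

*(ii) If $\Lambda=\sum_k\Lambda_k<\infty$, the sums $\sum_ka_kg_k$, with $|a_k|\le1$ and $g_k\in\mathcal F_k$, form a $\Lambda$-representable class.*

*(iii) A union of $L$ classes, each $\Lambda$-representable, is $\sqrt L\Lambda$-representable. So is a class on $Z$ that is $\Lambda$-representable on each of $L$ open sets covering $Z$.*

*(iv) If $\mathcal F_H$ is $\Lambda$-representable through $\varphi$ and $|\psi-H|\le\varepsilon$ on $[-T,T]$, then $\omega_\varphi(\delta)\le(2\varepsilon+\Lambda\delta)/(2\lambda)$.*

*Proof.* For (i) use $\varphi_1\otimes\varphi_2$, and for (ii) use $\bigoplus_k(\Lambda_k/\Lambda)^{1/2}\varphi_k$. For (iii) use $L^{-1/2}\bigoplus_k\varphi_k$ and $\bigoplus_k\chi_k\varphi_k$ respectively, where $(\chi_k)$ is a continuous partition of unity subordinate to the cover. For (iv), every $h\in\mathcal B_1$ satisfies
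$$\langle\Delta,h\rangle_K=\int\psi(y-f(x))h(x)\,d(\rho-\gamma)\le2\varepsilon+\Lambda d_\varphi(\rho,\gamma).$$
Now apply (6.2). $\square$

**Lemma 6.3.** *Let $0<\eta\le1$ and $U=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[-T,T])\le6A\eta^2\}$. If $H$ is holomorphic near $U$ and real on the real axis, then $\mathcal F_H$ is $4L(\eta)\eta^{-1/2}\sup_U|H|$-representable.*

*Proof.* Assume $\sup_U|H|=1$. Let $u_1,\dots,u_L$ be the centers of a minimal cover of $\mathcal C$. The open sets $X_j=\{x:\|K_x-u_j\|_K<\eta\}$ cover $X$. Fix $j$.

Given $f=Au\in S$, choose $l$ with $\|u-u_l\|_K<\eta$. Round $A\langle u-u_l,u_j\rangle_K$ toward zero to a multiple $b$ of $A\eta^2$. Since $|b|\le A\eta$, at most $3L/\eta$ pairs $(l,b)$ occur. On $X_j\times Y$ we have $y-f(x)=t(z)+\epsilon_f(x)$, where
$$t(z)=y-Au_l(x)-b,$$
$$\epsilon_f(x)=\big(b-A\langle u-u_l,u_j\rangle_K\big)-A\langle u-u_l,K_x-u_j\rangle_K.$$

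Fix a pair $(l,b)$ that occurs. The function $t$ does not depend on $f$, and the functions $\epsilon_f$ form a $2A\eta^2$-representable class on $X_j\times Y$. In particular, $t(z)$ is within $2A\eta^2$ of $[-T,T]$, so Cauchy's estimate gives
$$|H^{(k)}(t(z))|/k!\le(4A\eta^2)^{-k}.$$
By Lemma 6.2(i) and (ii), the functions
$$H(y-f(x))=\sum_{k\ge0}\frac{H^{(k)}(t(z))}{k!}\,\epsilon_f(x)^k$$
form a $2$-representable class. Taking the union over $(l,b)$ costs a factor $\sqrt{3L/\eta}$. Passing from the sets $X_j\times Y$ to $Z$ costs $\sqrt L$, and multiplication by $h=\langle h,K_x\rangle_K$ costs $1$. Since $2\sqrt3<4$, the lemma follows. $\square$

**Lemma 6.4.** *Let $K$ have exponent $s$ and let $T''>T$. For every real polynomial $P$ of degree at most $N$, $N\ge1$, the class $\mathcal F_P$ is $\exp(CN^{1/\kappa})\|P\|_{C[-T'',T'']}$-representable.*

*Proof.* Fix $\eta_0\in(0,1]$ with $6A\eta_0^2\le(T''-T)/2$. For $\eta\le\eta_0$, inequality (7.2) gives
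$$\sup_U|P|\le e^{CN\eta^2}\|P\|_{C[-T'',T'']},$$
and Proposition 7.2 gives $L(\eta)\le\exp(C\eta^{-s})$. Apply Lemma 6.3 with $\eta=\eta_0N^{-1/(s+2)}$. Both $N\eta^2$ and $\eta^{-s}$ are then of order $N^{s/(s+2)}=N^{1/\kappa}$. $\square$

The next three lemmas provide the converse estimates.

**Lemma 6.5.** *Let $n\ge1$, and let $\mathbb S$ be the unit sphere of $\mathbb R^{d}$ with $d\ge150n+1$. Let $\nu$ be a signed measure on $[-\frac14,\frac14]$ of total variation $1$ that annihilates the polynomials of degree at most $n$. For $e\in\mathbb S$ put*
$$\mu_e=\int\varsigma_{e,t}\,d\nu(t),$$
*where $\varsigma_{e,t}$ is the uniform distribution on $\{v\in\mathbb S:\langle e,v\rangle=t\}$. For every Borel map $\varphi$ from $\mathbb S$ into the unit ball of a separable Hilbert space, some $e$ satisfies $\|\int\varphi\,d\mu_e\|\le\exp(-n)$.*

*Proof.* The operator taking $g$ to the function $e\mapsto\int g\,d\varsigma_{e,t}$ is a contraction of $L^2(\mathbb S)$. By the Funk–Hecke and Laplace formulas ([2, Chapter 2]), it multiplies spherical harmonics of degree $k$ by
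$$P_k(t)=\mathbb E\big(t+i\xi\sqrt{1-t^2}\big)^k,$$
where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Apply Parseval's identity to each coordinate of $\varphi$. The mean over $e$ of $\|\int\varphi\,d\mu_e\|^2$ is then at most $\sup_k|\int P_k\,d\nu|^2$.

If $|\xi|\le\frac15$, the function $(t+i\xi\sqrt{1-t^2})^k$ is holomorphic and bounded by $1$ on the complex disc $|t|\le\frac34$. Its Taylor polynomial of degree $n$ therefore has error at most $3^{-n}/2$ on $[-\frac14,\frac14]$. For every $\xi$ the function is bounded by $1$ on that real interval. Moreover, by [3, Lemma 2.2],
$$\mathbb P(|\xi|>\tfrac15)\le2\exp(-(d-1)/50)\le2\exp(-3n).$$
Hence $|\int P_k\,d\nu|\le3^{-n}/2+2\exp(-3n)\le\exp(-n)$ for all $k$. $\square$

**Lemma 6.6.** *Let $K=K_\sigma$, $0<\alpha<1$, $|t_0|\le M+\alpha^2R$ and $n\ge1$. Put*
$$r=\tfrac18(1-\alpha)\sqrt{1-\alpha^2}\,R\,\sigma_{200n}^2.$$
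*Then*
$$E_n(\psi;[t_0-r,t_0+r])\le\frac{(2\lambda+c_V)B}{\alpha(1-\alpha)\lambda R}\ \omega_*(\exp(-n)). \tag{6.3}$$

*Proof.* Denote the left side by $E$, assume $E>0$, and fix a feature map $\varphi$.

Put $d=200n$ and $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. Identify each $u$ in the unit ball $\mathbb B$ of $\mathbb R^d$ with the point $\min\pi^{-1}(\Sigma u)\in[0,1]$. This identification is lower semicontinuous, hence Borel. The section $K_u=\langle\Sigma u,\pi(\cdot)\rangle$ is linear in $u$, and the same formula defines $K_b\in H_K$ for every $b\in\mathbb R^d$. We have $K_b(u)=\langle\Sigma^2b,u\rangle$. By (6.1), a distribution $\rho$ on $\mathbb B\times Y$ has $f_{\rho,\lambda}=K_b$ provided that
$$\int\psi(y-K_b(u))\,u\,d\rho=2\lambda b. \tag{6.4}$$

*Step 1: a perturbation with small MMD.* By the Hahn–Banach theorem there is a measure $\nu$ as in Lemma 6.5 with
$$\int\psi(t_0+4rt)\,d\nu(t)=E.$$
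Write $t_0=y_0+\alpha b_0$ with $|y_0|\le M$ and $|b_0|\le\alpha R$. Map the unit sphere of $\mathbb R^{d-1}$ into $\mathbb B\times Y$ by
$$v\mapsto\big((\alpha,\sqrt{1-\alpha^2}\,v),\ y_0\big).$$
Lemma 6.5 provides $e$ such that the image $\mu$ of $\mu_e$ satisfies $\|\int\varphi\,d\mu\|\le\exp(-n)$. Since $\nu$ has mass zero and total variation $1$, we can write $2\mu=\rho_1-\gamma_1$ with probability measures $\rho_1,\gamma_1$.

Define $b$ by
$$\Sigma^2b=-\big(b_0,\ \tfrac12(1-\alpha)R\,\sigma_d^2\,e\big).$$
As $\sigma_1=1$ and $\sigma_i\ge\sigma_d$, we have $\|b\|\le(1+\alpha)R/2$. At the image of $v$ the residual is
$$y_0-K_b(u)=t_0+4r\langle e,v\rangle. \tag{6.5}$$

*Step 2: making $K_b$ the solution.* For a unit vector $a\in\mathbb R^d$, the continuous function $t\mapsto t\psi(M-tK_b(a))$ on $[0,1]$ vanishes at $0$. Because $K_b(a)\le R$, its maximum is at least $g_V(R)=2\lambda R$. So every vector of length at most $2\lambda R$ equals $\psi(M-K_b(u))u$ for some $u\in\mathbb B$.

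Put
$$\tau=\frac{\lambda(1-\alpha)R}{2B}\le\frac14,\qquad g_1=\int\psi(y-K_b(u))u\,d\rho_1.$$
Then $\|g_1\|\le B$. Since $\tau(B+2\lambda R)\le\lambda(1-\alpha)R$, the vector $(2\lambda b-\tau g_1)/(1-\tau)$ has length at most $2\lambda R$. Write it as $\psi(M-K_b(u^0))u^0$, and let $\rho_0$ be the point mass at $(u^0,M)$. Define
$$\rho=(1-\tau)\rho_0+\tau\rho_1,\qquad\gamma=(1-\tau)\rho_0+\tau\gamma_1.$$
Then $\rho$ satisfies (6.4). Also $\rho-\gamma=2\tau\mu$, so $d_\varphi(\rho,\gamma)\le\exp(-n)$.

*Step 3: separating the solutions.* Let $u^*=(1,0,\dots,0)$. Then $K(u,u^*)=\alpha$ on the image of the sphere. By (6.5), the function $\Delta$ of Lemma 6.1 satisfies $\Delta(u^*)=2\tau\alpha E$. Thus (6.2) gives
$$\omega_\varphi(\exp(-n))\ge\frac{2\tau\alpha E}{2\lambda+c_V}.$$
As $\varphi$ was arbitrary, (6.3) follows. $\square$

**Lemma 6.7.** *Let $F\in C(\mathbb R)$ with $|F|\le B$, let $r,b>0$, and let $n\ge1$. If $N\ge n+24e^2bn/r$, then*
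$$E_N(F;[-b,b])\le C\Big(\sup_{|t|\le b}E_n(F;[t-r,t+r])+Be^{-n}\Big)$$
*with an absolute constant $C$.*

*Proof.* Fix a real even Schwartz function $k_0$ whose Fourier transform equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. Put
$$k(v)=k_0(v)\Big(\frac{\sin(v/n)}{v/n}\Big)^n.$$
The second factor is the Fourier transform of a probability measure on $[-1,1]$. So $\hat k=1$ on $[-1,1]$ and $\hat k=0$ outside $[-4,4]$. In particular, $\int Pk=P(0)$ for every polynomial $P$. Also
$$|k(v)|\le|k_0(v)|\min\{1,(n/|v|)^n\}.$$

Let $\ell=6n/r$ and $F_1(t)=\int F(t+v/\ell)k(v)\,dv$. Fix $t$, and let $P$ be the best approximant of degree $n$ to $F$ on $[t-r,t+r]$. Then $|P|\le2B$ on that interval. The extremal property of Chebyshev polynomials gives $|P(t+v/\ell)|\le2B(|v|/(3n))^n$ for $|v|\ge6n$. Splitting the integral of $(F-P)(t+v/\ell)k(v)$ at $|v|=6n$, we obtain
$$|F_1(t)-F(t)|\le(1+\|k_0\|_1)E_n(F;[t-r,t+r])+B\|k_0\|_1(6^{-n}+2\cdot3^{-n}).$$

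The function $F_1$ has exponential type at most $4\ell$ and is bounded by $B\|k_0\|_1$ on $\mathbb R$. Bernstein's inequality gives $|F_1^{(i)}|\le(4\ell)^iB\|k_0\|_1$. Its Taylor polynomial of degree $N$ therefore has error at most
$$B\|k_0\|_1\Big(\frac{4e\ell b}{N+1}\Big)^{N+1}\le B\|k_0\|_1e^{-n}$$
on $[-b,b]$. $\square$

### 6.2. Proof of the results.

*Proof of Theorem 3.1.* (i) Let $P_N$ be the best approximant of degree $N$ to $\psi$ on $[-T'',T'']$. Its norm there is at most $2\psi(T'')$. By Lemma 6.4, $\mathcal F_{P_N}$ is $\exp(CN^{1/\kappa})$-representable through some $\varphi_N$. The map
$$\varphi=\bigoplus_{N\ge1}\frac{\varphi_N}{2N}$$
is a continuous feature map, and $d_{\varphi_N}\le2Nd_\varphi$. Lemma 6.2(iv) gives (3.1) after enlarging $C$.

(ii) First let $K=K_\sigma$ with arbitrary $\sigma$. Choose $\alpha\in(0,1)$ with $T'\le M+\alpha^2R$. The intervals in Lemma 6.6 lie in $[-T,T]$. Apply Lemma 6.7 to the continuous function that equals $\psi$ on $[-T,T]$ and is constant on each side of it. We obtain a constant $C_0$, independent of $\sigma$, such that
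$$E_N(T')\le C_0\big(\omega_*(e^{-n})+e^{-n}\big)\quad\text{whenever }N\ge C_0\,n\,\sigma_{200n}^{-2}. \tag{6.6}$$
For $K_{s,D}$, take $n=\lceil cD^{2/(s+2)}N^{1/\kappa}\rceil$. For large $N$,
$$n\sigma_{200n}^{-2}=(200/D)^{2/s}n^\kappa\le200^{2/s}(2c)^\kappa N.$$
So (6.6) applies once $c$ is small enough, independently of $D$. Since $e^{-n}\le\delta_N$, we obtain (3.2). $\square$

*Proof of Theorem 3.2.* (i) If $V\in\mathcal G^\kappa$, Proposition 7.1 gives $E_N(T'')=O(\exp(-aN^{1/\kappa}))$ for some $a>0$. Taking $N=\lfloor((2C)^{-1}\log\frac1\delta)^\kappa\rfloor$ in (3.1) gives a Hölder estimate.

Conversely, given $T'$, choose $\lambda$ with $T>T'$. Hölder robustness for $K_{s,1}$ and (3.2) give $E_N(T')=O(\exp(-aN^{1/\kappa}))$ for some $a>0$. By Proposition 7.1, $V\in\mathcal G^\kappa$.

(ii) Let $V\in\mathcal G_0^\kappa$, and write $\psi=P_1+\sum_{N\ge1}(P_{N+1}-P_N)$ on $[-T'',T'']$. By Lemma 6.4, the class associated with $P_{N+1}-P_N$ is representable with constant
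$$2E_N(T'')\exp(C(N+1)^{1/\kappa}).$$
These constants are summable by Proposition 7.1. Lemma 6.2(ii) and (iv), with $\varepsilon=0$, give Lipschitz robustness.

Conversely, Lipschitz robustness for $K_{s,D}$ and (3.2) give $E_N(T')=O(\delta_N)$. Since $D$ and $T'$ are arbitrary, Proposition 7.1 yields $V\in\mathcal G_0^\kappa$.

(iii) If $V$ is real analytic, Lemma 6.3 applies to $H=\psi$ for small $\eta$, and $L(\eta)<\infty$ by compactness. Lemma 6.2(iv) gives Lipschitz robustness.

If $V$ is not real analytic, Proposition 7.1 provides $T'$ such that $E_N(T')$ is not $O(e^{-aN})$ for any $a>0$. Choose integers $N_i$ with
$$E_{N_i}(T')\ge\exp(-N_i/i^2)$$
for which $n_i=\lfloor N_i/i\rfloor$ is positive and strictly increasing. Put $n_0=0$ and $\sigma_k=i^{-1/4}$ for $200n_{i-1}<k\le200n_i$. Take $K=K_\sigma$ and any $\lambda$ with $T>T'$. Since $n_i\sigma_{200n_i}^{-2}\le N_i/\sqrt i$, inequality (6.6) applies for large $i$. It gives
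$$\omega_*(e^{-n_i})+e^{-n_i}\ge C_0^{-1}e^{-2n_i/i},$$
which excludes every Hölder estimate.

(iv) If $V=at^2$, then $\mathcal F_\psi$ is $2a(M+R)$-representable. Hence $\omega_*(\delta)\le a(M+R)\delta/\lambda\le C\lambda^{-3/2}\delta$.

Conversely, assume the stated estimate. Given $b\ge1$ and $n\ge1$, use (2.4) to choose $\lambda$ so that $R=C_1bn^{2/s}$. If $C_1$ is a large enough constant, then $\lambda\le1$, and Lemma 6.6 with $\alpha=\frac12$ and $t_0=0$ has $r\ge b$. Since $B\le c_VT$ and $\lambda=m_0/(2R^2)$, inequality (6.3) gives
$$E_n(b)\le C(bn)^Ce^{-\theta n}$$
with $C$ independent of $b$ and $n$.

By (7.2), the telescoping series of best approximants on $[-b,b]$ converges on the disc $|\zeta|\le\varepsilon b$, where $\varepsilon>0$ depends only on $\theta$. Its sum there is $O(b^C)$. Thus $\psi$ extends to an entire function of polynomial growth, and so it is a polynomial. Being odd and Lipschitz on $\mathbb R$, it is a multiple of $t$. $\square$

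*Proof of Corollary 3.1.* The losses $t^2,V_1,V_3$ are real analytic. For a corner of order $j$, Proposition 7.1 gives $E_N(b)\asymp N^{-j}$ for $b\ge M$. Use (3.1) with $N$ a small multiple of $(\log\frac1\delta)^\kappa$, and (3.2) with $T'=M$ and $N$ a large multiple of the same quantity. $\square$

*Proof of Theorem 3.3.* *Upper bound.* Multiply $\psi$ by a smooth even cutoff that equals $1$ on $[-T,T]$ and is supported in $(-2T,2T)$. Expanding the product in a Fourier series gives
$$\psi(t)=\sum_{k\ge1}b_k\sin(\xi_kt)\quad(|t|\le T),\qquad\xi_k=\frac{\pi k}{2T},\qquad b_k=O(k^{-j-1}).$$

Cover $X$ by $O(k^q)$ open balls of radius $1/k$ centered in $X$. On the ball with center $x'$ we have $\|K_x-K_{x'}\|_K\le\sqrt{2\beta}/k$. So the functions $\xi_k(f(x)-f(x'))$, $f\in S$, form a $C$-representable class there. Expand $\sin(\xi_kf(x))$ and $\cos(\xi_kf(x))$ in Taylor series about $\xi_kf(x')$. Lemma 6.2 and the addition formula show that $\mathcal F_{\sin(\xi_k\cdot)}$ is $Ck^{q/2}$-representable.

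If $q<2j$, summing over $k$ shows that $\mathcal F_\psi$ is representable, which gives Lipschitz robustness. If $q>2j$, truncation at $k=N$ gives
$$\omega_*(\delta)\le C(N^{-j}+N^{q/2-j}\delta).$$
Take $N=\lceil\delta^{-2/q}\rceil$.

*Lower bound.* Let $\psi^{(j)}$ jump at $t_0\in(-M,M)$. Since $v_+^j$ is not a polynomial on $(-1,1)$, there is a real $\chi\in C_c^\infty(-1,1)$ with $\|\chi\|_1=1$ whose moments of orders $0,\dots,q+j$ vanish and for which $\int v_+^j\chi(v)\,dv\ne0$. Then $|\hat\chi(\xi)|^2\le C|\xi|^q$ on $\mathbb R$. For large $N$, one-sided Taylor expansions at $t_0$ give
$$\Big|\int\psi(t_0+v/N)\chi(v)\,dv\Big|\ge cN^{-j}. \tag{6.7}$$

Let $a_0=0$, and let $a_1,\dots,a_q$ be the standard basis vectors. Put
$$\mathbf k(x)=(K(a_i,x))_{i=0}^q,\qquad f_w=\langle w,\mathbf k(\cdot)\rangle\quad(w\in\mathbb R^{q+1}).$$
Let $\mu_w$ be the signed measure on $X\times\mathbb R$ with density $N\chi(N(y-t_0-f_w(x)))$. It has mass zero and total variation $1$.

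Fix a feature map $\varphi$ and extend it by zero to $X\times\mathbb R$. If $\hat\varphi$ denotes its Fourier transform in $y$, then
$$\int\varphi\,d\mu_w=\frac1{2\pi}\int_X\int_{\mathbb R}\hat\varphi(x,\xi)\,\overline{\hat\chi(\xi/N)}\,e^{i\xi t_0}e^{i\langle w,\xi\mathbf k(x)\rangle}\,d\xi\,dx.$$
Since
$$\mathbf k(x)=e^{-\beta\|x\|^2}\big(1,e^{2\beta x_1-\beta},\dots,e^{2\beta x_q-\beta}\big),$$
the map $(x,\xi)\mapsto\xi\mathbf k(x)$ is injective for $\xi\ne0$, and its Jacobian has modulus at least $c|\xi|^q$. Changing variables and applying Plancherel's theorem, first in $w$ and then in $y$, we get
$$\int_{\mathbb R^{q+1}}\Big\|\int\varphi\,d\mu_w\Big\|^2dw\le C\int_X\int_{\mathbb R}\|\hat\varphi(x,\xi)\|^2\frac{|\hat\chi(\xi/N)|^2}{|\xi|^q}\,d\xi\,dx\le CN^{-q}.$$
For any fixed $\varepsilon>0$, some $w$ with $\|w\|\le\varepsilon$ therefore satisfies $\|\int\varphi\,d\mu_w\|\le CN^{-q/2}$, where $C$ does not depend on $\varphi$.

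Write $2\mu_w=\rho_1-\gamma_1$ with probability measures $\rho_1,\gamma_1$. Let $\rho_1'$ be the image of $\rho_1$ under $(x,y)\mapsto(x,2f_w(x)-y)$. If $\varepsilon$ is small and $N$ is large, these three measures are supported in $Z$, and there are $y_i\in Y$ with
$$\psi(y_i-f_w(a_i))=4(q+1)\lambda w_i\qquad(0\le i\le q).$$
Let $\rho_0$ be the uniform distribution on the points $(a_i,y_i)$, and put
$$\rho=\tfrac12\rho_0+\tfrac14(\rho_1+\rho_1'),\qquad\gamma=\tfrac12\rho_0+\tfrac14(\gamma_1+\rho_1').$$
Because $\psi$ is odd, the contributions of $\rho_1$ and $\rho_1'$ to (6.1) cancel at $f=f_w$. Hence $f_{\rho,\lambda}=f_w$. Since $\rho-\gamma=\mu_w/2$ and $\int_XK(x,0)\,dx>0$, inequality (6.7) gives $|\Delta(0)|\ge cN^{-j}$. By (6.2),
$$\omega_\varphi(CN^{-q/2})\ge cN^{-j}$$
for all large $N$, uniformly in $\varphi$. This proves (3.4). $\square$

*Proof of Theorem 4.1.* (i) Put $\varepsilon=\exp(-N^{1/\kappa})$. By the proof of Theorem 3.1(i), every $g\in\mathcal F_\psi$ is uniformly within $E_N(T'')$ of a function $\langle v_g,\varphi_N(\cdot)\rangle$ with $\|v_g\|\le\Lambda=\exp(CN^{1/\kappa})$.

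By (2.1), $\mathcal F_\psi$ contains a uniform $\varepsilon$-net with at most $\exp(C\varepsilon^{-s})$ elements. All members of $\mathcal F_\psi$ are $C$-Lipschitz for the pseudometric $|y-y'|+\|K_x-K_{x'}\|_K$. By Proposition 7.2, $Z$ has a Borel partition into at most $\exp(C\varepsilon^{-s})$ cells of diameter at most $\varepsilon$ in this pseudometric. Choose a point $z^l$ in each cell.

Apply the Johnson–Lindenstrauss lemma [14] to the vectors $\varphi_N(z^l)$ and $v_g/\Lambda$, with $g$ in the net. It gives a linear map $J$ into a space of dimension at most
$$C\Lambda^2\varepsilon^{-2-s}\le\exp(C'N^{1/\kappa})\le p$$
that changes their inner products by at most $\varepsilon/\Lambda$. Define $\Phi=J\varphi_N(z^l)$ on the $l$th cell. Every $g\in\mathcal F_\psi$ is then uniformly within $E_N(T'')+C\varepsilon$ of a linear function of $\Phi$.

By (6.2), two distributions with the same sketch have solutions within $C(E_N(T'')+\varepsilon)$ of each other. Let the decoder return the solution for any distribution with the observed sketch. This proves (4.1). The last assertion follows by applying the bound to the empirical measure, because (6.2) and independence give
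$$\mathbb E\|f_{z,\lambda}-f_{\rho,\lambda}\|_K^2\le\frac{B^2}{4\lambda^2m}=\frac{A^2}m.$$

(ii) Fix $\Phi$. Among the differences $\Phi(z)-\Phi(z')$, choose a basis $(v_i)$ of their span whose determinant has at least half the supremum of the possible moduli. By Cramer's rule, every difference has coordinates of modulus at most $2$ in this basis. Fix $z_0$, and let $\varphi(z)$ be the coordinate vector of $\Phi(z)-\Phi(z_0)$ divided by $2\sqrt p$. This is a feature map.

If $d_\varphi(\rho,\gamma)\le p^{-2}$, then
$$\int\Phi\,d(\rho-\gamma)=\sum_ia_iv_i,\qquad a:=\sum_i|a_i|\le2/p.$$
The sum equals $\int\Phi\,d(\mu_1-\mu_2)$ for two positive measures of mass $a$. Hence
$$\rho'=\frac{\rho+\mu_2}{1+a},\qquad\gamma'=\frac{\gamma+\mu_1}{1+a}$$
have the same sketch. By (6.2), these modifications move each solution by at most $2Aa\le4A/p$. Every decoder errs by at least $\frac12\|f_{\rho',\lambda}-f_{\gamma',\lambda}\|_K$ on one of the two distributions. Therefore
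$$2e_p\ge\omega_*(p^{-2})-8A/p.$$
If $N\ge C(\log p)^\kappa$ with $C$ large, then (3.2) applies and $\delta_N\le p^{-2}$. This gives (4.2). $\square$

*Proof of Corollary 4.1.* Take $N=\lfloor c(\log p)^\kappa\rfloor$ in (4.1) for the upper bounds. For the necessity of the Gevrey condition, take $p=\lfloor\exp((N/C)^{1/\kappa})\rfloor$ in (4.2), with $\lambda$ so small that $T>T'$. For a corner, take $T'=M$ and $N=\lceil C(\log p)^\kappa\rceil$ in (4.2). In each case Proposition 7.1 completes the proof. $\square$

## 7. Appendix: some auxiliary results.

### 7.1. Polynomial approximation.

We use three classical facts ([8, 21]). Jackson's inequality gives, with an absolute constant $C$,
$$E_N(F;[-b,b])\le(Cb/N)^i\,\|F^{(i)}\|_{L^\infty[-b,b]},\qquad1\le i\le N. \tag{7.1}$$
Bernstein's growth estimate implies that a polynomial $P$ of degree at most $N$ satisfies
$$|P(t+iv)|\le\|P\|_{C[-b,b]}\exp\Big(\frac{N|v|}{\sqrt{b^2-t^2}}\Big),\qquad|t|<b,\ v\in\mathbb R. \tag{7.2}$$
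Finally, Bernstein's theorem gives $E_N(|t|^j;[-1,1])\asymp N^{-j}$ for odd $j$.

**Proposition 7.1.** *(i) For $\kappa\ge1$, we have $\psi\in\mathcal G^\kappa$ if and only if, for each $b>0$, $E_N(b)=O(\exp(-aN^{1/\kappa}))$ for some $a>0$. For $\kappa>1$, we have $\psi\in\mathcal G_0^\kappa$ if and only if this holds for all $a,b>0$.*

*(ii) If $\psi$ has a corner of order $j$, then $E_N(b)\asymp N^{-j}$ for $b\ge M$.*

*Proof.* (i) By (2.2) and (7.1), $E_N(b)\le C_h(Cbh\,i^\kappa/N)^i$. Take $i=\lfloor(N/(eCbh))^{1/\kappa}\rfloor$. This is at most $N$ for large $N$, after enlarging $h$ if $\kappa=1$. We obtain the stated decay with $a=(eCbh)^{-1/\kappa}$.

Conversely, (7.2) and Cauchy's estimate on circles of radius $bi/(4N)$ give
$$|P^{(i)}(t)|\le(4eN/b)^i\|P\|_{C[-b,b]}\qquad(|t|\le b/4).$$
Differentiate the telescoping series of best approximants and use
$$N^i\exp(-aN^{1/\kappa}/2)\le(2\kappa/a)^{\kappa i}(i!)^\kappa.$$
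This yields (2.2) on $[-b/4,b/4]$ with $h=(4e/b)(2\kappa/a)^\kappa$.

(ii) The upper bound is (7.1). Near a jump point $t_0$, the function $\psi$ is a nonzero multiple of $(t-t_0)_+^j$ plus a function with a Lipschitz $j$th derivative. The latter has approximation error $O(N^{-j-1})$. It remains to see that $E_N(t_+^j;[-1,1])\ge cN^{-j}$. For odd $j$ this is Bernstein's theorem. For even $j$ it follows from the case $j+1$, because (7.1) implies $E_{N+1}(F;I)\le CN^{-1}E_N(F';I)$. $\square$

### 7.2. Covering numbers.

**Proposition 7.2.** *(i) If $K$ has exponent $s$, then $\log L(\eta)\le C\eta^{-s}$ for $0<\eta\le1$.*

*(ii) The kernel $K_{s,D}$ has exponent $s$.*

*Proof.* (i) We use the duality theorem of Artstein, Milman and Szarek [1]. There are absolute constants $a,b>0$ such that every compact operator $J$ from a Hilbert space into a Banach space satisfies
$$\log\mathcal N(J^*(\text{unit ball}),\eta)\le b\log\mathcal N(J(\text{unit ball}),\eta/a).$$
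For the embedding $J:H_K\to C(X)$, the image of the dual unit ball under $J^*$ is $\mathcal C$. Requiring open balls with centers in $\mathcal C$ changes the radius by a constant factor.

(ii) Under the uniform norm, $\mathcal B_1$ is isometric to $\mathcal E_\sigma\subset\ell^2$. Let $0<\eta<1$ and $d_0=D\eta^{-s}$. At most $d_0$ indices have $\sigma_i>\eta$. A volume comparison in those coordinates gives
$$\log\mathcal N(\mathcal E_\sigma,2\eta)\le\sum_{\sigma_i>\eta}\log\frac{3\sigma_i}\eta\le d_0\log3+\frac1s\sum_{i\le d_0}\log\frac{d_0}i\le\Big(\log3+\frac1s\Big)D\eta^{-s}.\qquad\square$$
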